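# CONSISTENCY OF LEAST SQUARES AND LOCAL ENTROPY: A PROOF BY RANDOM ROUNDING

Claude

*Autonomous unpublished manuscript*

Van de Geer and Wegkamp (1996) showed that the least squares estimator over a class $\mathscr G$ is strongly consistent at every noise level exactly when the local entropies of $\mathscr G$ are $o(n)$. We give an elementary proof of this theorem. The minoration inequality behind its necessity part is replaced by rounding at random to a coarse lattice and counting lattice points. The original assumption that the errors have no atoms is not needed.

*AMS subject classifications.* Primary 62G05; secondary 62J02, 60E15.

*Key words and phrases.* Consistency, covering numbers, least squares, local entropy, random rounding.

**1. Introduction.** Suppose that we observe

$$Y_i=g_0(x_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$

where $x_1,x_2,\dots$ are fixed points of an arbitrary set and $\sigma\in\mathbb R$. The errors $\varepsilon_1,\varepsilon_2,\dots$ are i.i.d., with $\mathbb E\varepsilon_1=0$ and $\mathbb E\varepsilon_1^2=1$. The unknown function $g_0$ lies in a given class $\mathscr G$ of real-valued functions. A least squares estimator is any choice of

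$$\hat g\in\arg\min_{g\in\mathscr G}\frac1n\sum_{i=1}^n(Y_i-g(x_i))^2. \tag{1.1}$$

As in van de Geer and Wegkamp (1996), the minimum is assumed to be attained.

Only the values at the design points matter, so we work in $\mathbb R^n$, with

$$\langle u,v\rangle=\frac1n\sum_{i=1}^nu_iv_i,\qquad \|u\|_q=\Big(\frac1n\sum_{i=1}^n|u_i|^q\Big)^{1/q},\quad q=1,2.$$

Note that $\|u\|_1\le\|u\|_2$. Write $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ and $t_g=(g(x_i)-g_0(x_i))_{i\le n}$, and put

$$d_n(g,g_0)=\|t_g\|_2,\qquad \mathscr G_n(R)=\{g\in\mathscr G:d_n(g,g_0)\le R\},\qquad T_n(R)=\{t_g:g\in\mathscr G_n(R)\}.$$

DEFINITION 1.1. A $\delta$-net of $T\subset\mathbb R^n$ for $\|\cdot\|_q$ is a subset of $T$ that comes within distance $\delta$ of every point of $T$. Let $N_q(\delta,T)$ be the least cardinality of such a net. The local entropy of $\mathscr G$ in $L^q(P_n)$, where $P_n$ is the empirical measure of the design, is

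$$H_q(\delta,P_n,\mathscr G_n(R))=\log\{1+N_q(\delta,T_n(R))\}.$$

Entropy conditions sufficient for consistency go back to van de Geer (1987). The main result of van de Geer and Wegkamp (1996), their Theorem 3.1, concerns errors without atoms. It says that $d_n(\hat g,g_0)\to0$ a.s. for every $\sigma$ if and only if all local $L^1(P_n)$ entropies are $o(n)$.

The difficult half is necessity, where entropy must be bounded in terms of an expected supremum. Their proof symmetrizes the errors and conditions on them. It then applies a Sudakov-type minoration for Rademacher processes [Ledoux and Talagrand (1991), Corollary 4.14]. This bounds entropy in a randomly weighted metric, and a further packing argument, using the absence of atoms, removes the weights.

Other proofs can be assembled from known inequalities. After comparing the errors with random signs, one can use a packing bound of Pajor (1985), which rests on Minkowski's inequality for mixed volumes [see Liu (2021), Lemma 1]. One can also pass to Gaussian multipliers by truncation and use Sudakov's inequality, in the manner of Giné and Zinn (1984). More recently, Zadik (2026), Pathak and Zhivotovskiy (2026) and Liu and Zadik (2026) have derived much finer lower bounds for suprema from estimation and information theory, for particular families of error laws. For arbitrary errors, each of these routes needs a comparison step followed by a minoration theorem. In the proof below, the comparison step is followed only by a count of integer vectors.

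Section 2 contains this argument, which is nonasymptotic and uses no outside result. Section 3 deduces the theorem for every error law with mean zero and variance one. The sufficiency part and the reduction to an expected supremum are essentially those of van de Geer and Wegkamp, and are proved here in full. The only results we quote are the strong law of large numbers, the Borel–Cantelli lemma and Hoeffding's inequality.

**2. The case of a fixed sample size.** Fix $n$ and $R>0$. Let $T\subset\mathbb R^n$ contain $0$ and satisfy $\|t\|_2\le R$ for all $t\in T$. Define

$$M(y)=\sup_{t\in T}\langle y,t\rangle,\qquad w=\mathbb EM(\varepsilon),\qquad c=\mathbb E\max(\varepsilon_1,0).$$

The function $M$ is Lipschitz, hence measurable, and $0\le M(y)\le R\|y\|_2$. Since $\varepsilon_1$ is centered and nondegenerate, $c>0$.

THEOREM 2.1. *For every $\delta>0$ and every positive integer $m\ge16nRw/(c\delta^2)$,*

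$$N_2(\delta,T)\le\binom{2n+m}{m}. \tag{2.1}$$

The idea is to round each $t\in T$, without bias, to a lattice so coarse that most coordinates become zero. Few lattice points can arise in this way. Yet the rounding error is just bounded centered noise, and so by the next lemma it is nearly orthogonal to $T$ when $w$ is small. The lattice point therefore still determines $t$ up to $\delta$.

LEMMA 2.1. *If $\xi=(\xi_1,\dots,\xi_n)$ has independent centered coordinates with $|\xi_i|\le1$, then $\mathbb EM(\xi)\le w/c$.*

PROOF. Take $\xi$ independent of $\varepsilon$, and let $\mathbb E_\xi$ and $\mathbb E_\varepsilon$ denote integration over one of the two vectors only. Put $h_i=\mathbf 1\{\varepsilon_i>0\}-\mathbb P\{\varepsilon_i>0\}$. Then $|h_i|\le1$, $\mathbb Eh_i=0$ and $\mathbb Eh_i\varepsilon_i=c$. By independence, the weight $D=\prod_{i=1}^n(1+\xi_ih_i)$ satisfies

$$D\ge0,\qquad \mathbb E_\xi D=1,\qquad \mathbb E_\varepsilon(D\varepsilon_i)=c\,\xi_i.$$

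Hence, for every $t\in T$,

$$c\langle\xi,t\rangle=\mathbb E_\varepsilon\big(D\langle\varepsilon,t\rangle\big)\le\mathbb E_\varepsilon\big(DM(\varepsilon)\big).$$

Take the supremum over $t$, and then apply $\mathbb E_\xi$. □

PROOF OF THEOREM 2.1. Let $L=2nR/m$ and $\rho(y)=M(y)+M(-y)$. Thus $\rho\ge0$, and $\langle y,s-t\rangle\le\rho(y)$ for all $s,t\in T$.

*Rounding device.* Fix $t\in T$. Choose independent $K_i\in\{\lfloor t_i/L\rfloor,\lfloor t_i/L\rfloor+1\}$ with $\mathbb EK_i=t_i/L$. Two consecutive integers are both nonnegative or both nonpositive, so $\mathbb E|K_i|=|t_i|/L$. Therefore

$$\mathbb E\sum_{i=1}^n|K_i|=\frac{n\|t\|_1}{L}\le\frac m2.$$

Lemma 2.1, applied to $\xi=\pm(K-t/L)$, gives

$$\mathbb E\rho(LK-t)\le\frac{2Lw}{c}=\frac{4nRw}{cm}\le\frac{\delta^2}{4}.$$

So $m^{-1}\sum_i|K_i|+2\delta^{-2}\rho(LK-t)$ has mean at most $1$, and is at most $1$ for some value $k=k(t)\in\mathbb Z^n$ of $K$. This value satisfies

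$$\sum_{i=1}^n|k_i|\le m\qquad\text{and}\qquad\rho(Lk-t)\le\frac{\delta^2}{2}. \tag{2.2}$$

*Counting.* If $s,t\in T$ and $k(s)=k(t)=k$, then

$$\|s-t\|_2^2=\langle Lk-t,s-t\rangle+\langle Lk-s,t-s\rangle\le\rho(Lk-t)+\rho(Lk-s)\le\delta^2. \tag{2.3}$$

We thus obtain a $\delta$-net by keeping one point of $T$ for each value taken by $k(\cdot)$. By (2.2), each value is a sum of $m$ terms drawn, with repetition, from the $2n+1$ vectors $0,\pm e_1,\dots,\pm e_n$, where $e_1,\dots,e_n$ is the standard basis. There are $\binom{2n+m}{m}$ such unordered selections. □

REMARK 2.1. The ingredients have well-known sources. Covering a set by sparse random approximations is Maurey's empirical method [Pisier (1981)]. Random rounding goes back to Raghavan and Thompson (1987); for its use in constructing nets, see Livshyts (2018) and the references there. Step (2.3) is the elementary observation underlying the duality argument of Tomczak-Jaegermann [see Ledoux and Talagrand (1991), Section 3.3]. Up to its constant, Lemma 2.1 is a standard consequence of symmetrization and the contraction principle. The weight $D$, a Riesz product, proves it in one step.

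REMARK 2.2. For small $w$, the bound (2.1) is weaker than the Sudakov-type inequalities mentioned in Section 1. We need only that $m$ can be taken to be $o(n)$ when $w\to0$.

**3. Main result.** We now let $n$ tend to infinity. Nothing is assumed beyond the model of Section 1. In particular, the error distribution may have atoms.

THEOREM 3.1. *Each of the conditions below implies the other:*

$$d_n(\hat g,g_0)\to0\quad\text{a.s., for every }\sigma\in\mathbb R; \tag{3.1}$$

$$n^{-1}H_1(\delta,P_n,\mathscr G_n(R))\to0\quad\text{for every }\delta>0\text{ and }R>0. \tag{3.2}$$

PROOF. Both implications pass through the statement

$$M_{n,R}:=\sup_{t\in T_n(R)}\langle\varepsilon,t\rangle\to0\quad\text{a.s., for every }R>0. \tag{3.3}$$

Since $0\in T_n(R)$, we have $0\le M_{n,R}\le R\|\varepsilon\|_2$. The strong law gives $\|\varepsilon\|_2\to1$ a.s. Write $\hat t=t_{\hat g}$. Expanding the squares in (1.1), we find that

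$$2\sigma\langle\varepsilon,t_g\rangle-\|t_g\|_2^2\le2\sigma\langle\varepsilon,\hat t\rangle-\|\hat t\|_2^2\qquad\text{for all }g\in\mathscr G. \tag{3.4}$$

*First part (sufficiency).* Assume (3.2), and fix $R>0$ and $\eta>0$. Let $b_i$ be $\varepsilon_i\mathbf 1\{|\varepsilon_i|\le C/2\}$ minus its mean, with $C>0$ so large that $\mathbb E(\varepsilon_1-b_1)^2\le\eta^2$. The $b_i$ are i.i.d. and centered, and $|b_i|\le C$.

Let $S_n$ be a smallest $(\eta/C)$-net of $T_n(R)$ for $\|\cdot\|_1$. For $t\in T_n(R)$, take a nearest $s\in S_n$ and write $\langle\varepsilon,t\rangle=\langle\varepsilon-b,t\rangle+\langle b,t-s\rangle+\langle b,s\rangle$. This gives

$$M_{n,R}\le R\|\varepsilon-b\|_2+\eta+\max_{s\in S_n}\langle b,s\rangle. \tag{3.5}$$

Hoeffding's (1963) inequality states that $\mathbb P\{\sum_iZ_i>u\}\le\exp(-u^2/(2v))$ for $u,v>0$, whenever the $Z_i$ are independent and centered, $|Z_i|\le a_i$ and $\sum_ia_i^2\le v$. Taking $Z_i=b_is_i$ and $v=nC^2R^2$, we get

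$$\mathbb P\Big\{\max_{s\in S_n}\langle b,s\rangle>\eta\Big\}\le|S_n|\exp\Big(-\frac{n\eta^2}{2C^2R^2}\Big).$$

This is summable in $n$, because $\log|S_n|=o(n)$. The Borel–Cantelli lemma and the strong law, applied to (3.5), give $\limsup_nM_{n,R}\le(R+2)\eta$ a.s. Letting $\eta\downarrow0$ along a sequence proves (3.3).

Now let $\sigma>0$. With $g=g_0$, inequality (3.4) reads $\|\hat t\|_2^2\le2\sigma\langle\varepsilon,\hat t\rangle$, so that $\|\hat t\|_2\le2\sigma\|\varepsilon\|_2$. Almost surely, then, $\hat t\in T_n(3\sigma)$ for all large $n$, and

$$d_n^2(\hat g,g_0)\le2\sigma M_{n,3\sigma}\to0.$$

For $\sigma<0$, apply the same argument to the errors $-\varepsilon_i$. For $\sigma=0$, (3.4) gives $\hat t=0$.

*Second part (necessity).* Assume (3.1), and fix $R>0$ and $\delta>0$. For every $\sigma>0$, (3.4) and the Cauchy–Schwarz inequality give

$$M_{n,R}\le\frac{R^2}{2\sigma}+\|\varepsilon\|_2\,d_n(\hat g,g_0). \tag{3.6}$$

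The last term tends to zero a.s., and the left side does not involve $\sigma$. Taking $\sigma=1,2,\dots$ proves (3.3). Since $\mathbb EM_{n,R}^2\le R^2$, we have for every $a>0$

$$w_n:=\mathbb EM_{n,R}\le a+R\,\mathbb P\{M_{n,R}>a\}^{1/2},$$

and hence $w_n\to0$.

Apply Theorem 2.1 to $T_n(R)$ with $m=1+\lfloor16nRw_n/(c\delta^2)\rfloor$. Then $m/n\to0$, and the bound $\binom{2n+m}{m}\le(e(2n+m)/m)^m$ yields

$$\frac1n\log N_2(\delta,T_n(R))\le\frac mn\Big\{1+\log\Big(1+\frac{2n}{m}\Big)\Big\}\to0. \tag{3.7}$$

Because $1\le N_1\le N_2$, this gives (3.2). □

REMARK 3.1. The second part needs only that $M_{n,R}\to0$ in probability. By (3.6), this holds once $d_n(\hat g,g_0)\to0$ in (outer) probability for an unbounded set of positive $\sigma$. That weaker property therefore already implies (3.1) and (3.2). In particular, negative $\sigma$ can be omitted from (3.1) without assuming symmetric errors [cf. van de Geer and Wegkamp (1996), Remarks 2.2 and 3.1].

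REMARK 3.2. No measurability condition on $\mathscr G$ was used, since $M_{n,R}$ is a continuous function of $\varepsilon$. If the design is random and independent of the errors, and the quantities involved are measurable, we may condition on the design. Theorem 3.1 then holds with almost sure convergence in (3.2). Null sets cause no difficulty: the second part uses countably many $\sigma$, and for a given $\sigma$ the first part uses countably many pairs $(\delta,R)$.

Van de Geer and Wegkamp (1996) use Gaussian errors and Sudakov's inequality to show that $L^2(P_n)$ entropy may replace $L^1(P_n)$ entropy. Here this is already contained in the proof.

COROLLARY 3.1. *Condition (3.2) holds if and only if it holds with $H_2$ in place of $H_1$.*

PROOF. We have $H_1\le H_2$. Conversely, we showed above that (3.2) implies (3.3), and that (3.3) implies (3.7). □
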